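\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\tr}{tr}
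\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[An Alon--Boppana theorem for tensors]{An Alon--Boppana theorem for tensors\\ and spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from below the energy of multilinear spherical spin glasses with deterministic couplings. Let $T$ be a tensor of order $p\ge4$ on $\R^N$ with squared Frobenius norm $N^{p-1}$. Assume that, in every flattening with at least two indices on each side, the $N$ largest singular values carry a vanishing part of this norm. We show that the injective norm of $T$ is at least $2\sqrt{p-1}-o(1)$. If the injective norm stays bounded, the same bound holds for the $k$-th min-max singular value whenever $k=o(N)$. The constant is optimal when $k\to\infty$, since the min-max singular values of a Gaussian tensor follow a semicircle law with this edge. In the Kac limit, and among couplings that also satisfy an isotropy condition, we show that Gaussian couplings minimize the ground-state energy itself. Finally, with no assumption on the flattenings, every normalized complex tensor with $N\ge2$ has injective norm at least $\sqrt{p/(2\mathrm e)}$. The largest geometric entanglement of $p$ qubits is therefore $p-\log_2p+O(\log\log p)$.
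\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to find out how low the energy of a spherical spin glass can be when its couplings are chosen by an adversary instead of being sampled at random. We begin with the setting. Let $\Sph^{N-1}$ be the unit sphere of $\R^N$, and let $\cX:=(\Sph^{N-1})^p$. We regard a tensor $T\in(\R^N)^{\otimes p}$ as a multilinear Hamiltonian on $\cX$. Its Frobenius norm is denoted by $|T|$, and its injective norm, or ground-state energy, by $\|T\|:=\max_\cX T$. Each of the $N^{p-1}$ fibers of $T$ in a given direction has length at most $\|T\|$, so that
\begin{equation}
\label{e.trivial}
|T|\le N^{(p-1)/2}\|T\|.
\end{equation}
We call $T$ \emph{normalized} if $|T|^2=N^{p-1}$, in which case \eqref{e.trivial} reads $\|T\|\ge1$.

Let $G$ be a tensor with independent centered Gaussian entries of variance $1/N$. It is asymptotically normalized, and it is a multi-species spherical spin glass with the non-convex covariance function $q_1\cdots q_p$. Chen and Mourrat \cite{CM} have computed the free energy of all such models. In the present case, for $p\ge3$, the norm $\|G\|$ converges in probability to
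\begin{equation}
\label{e.gamma}
\gamma_p:=\frac{p+z}{\sqrt{1+z}},\qquad\text{where $z>0$ solves}\quad\frac{(1+z)\log(1+z)}{z^2}-\frac1z=\frac1p;
\end{equation}
this case was obtained earlier in \cite{BS,DM}. For instance, $\gamma_4\approx3.588$. We ask whether a deterministic tensor can do much better than $G$.

For graphs, the Alon--Boppana theorem \cite{Alon,Nilli} and its refinement by Serre \cite{Serre} say that a large $d$-regular graph has a positive proportion of its eigenvalues above $2\sqrt{d-1}-\eps$. Random graphs show that this constant is optimal \cite{Friedman}. To formulate a version for tensors, note that $T$ is invariant under the involution $\iota(x):=(-x_1,-x_2,x_3,\ldots,x_p)$ of $\cX$. For $1\le k\le N$, we set
\begin{equation}
\label{e.sigma}
\sigma_k(T):=\sup_\phi\ \min_{y\in\Sph^{k-1}}T(\phi(y)),
\end{equation}
where $\phi:\Sph^{k-1}\to\cX$ ranges over the continuous maps such that $\phi(-y)=\iota(\phi(y))$. These are Lusternik--Schnirelmann values of $T$; see \cite{CPZ,Lim} for the variational approach to tensor spectra. We have $\|T\|=\sigma_1(T)\ge\sigma_2(T)\ge\cdots$. For $p=2$, the Borsuk--Ulam theorem shows that $\sigma_k(T)$ is the $k$-th singular value of the matrix $T$.

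For $S\subseteq\{1,\ldots,p\}$, let $\rank_SB$ be the rank of the tensor $B$ flattened into a matrix whose rows are indexed by the indices in $S$. For $p\ge4$, we define
\begin{equation}
\label{e.kappa}
\kappa(T):=N^{-(p-1)/2}\max_{2\le|S|\le p-2}\ \max\big\{\langle T,B\rangle:\ |B|\le1,\ \rank_SB\le N\big\}.
\end{equation}
If $T$ is normalized, then $\kappa(T)^2$ is the largest fraction of $|T|^2$ carried by $N$ singular values of one of these flattenings. Each of them has at least $N^2$ rows and $N^2$ columns, and $\kappa(G)$ is of order $N^{-1/2}$. Our main result is as follows.

\begin{theorem}
\label{t.main}
For every $p\ge4$, $\eps>0$ and $K<\infty$, there exists $\delta>0$ with the following property. For every $N$ and every normalized $T\in(\R^N)^{\otimes p}$ with $\kappa(T)\le\delta$ and $\|T\|\le K$,
\begin{equation}
\label{e.main}
\sigma_k(T)\ge2\sqrt{p-1}-\eps\qquad\text{for every }k\le\max(1,\delta N).
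\end{equation}
In particular, taking $K=2\sqrt{p-1}$, every normalized tensor with $\kappa(T)$ small enough in terms of $p$ and $\eps$ satisfies $\|T\|\ge2\sqrt{p-1}-\eps$.
\end{theorem}

For $p=4$, the smallest injective norm in this class thus lies asymptotically between $2\sqrt3\approx3.464$ and $\gamma_4\approx3.588$. The next result shows that the constant in \eqref{e.main} cannot be improved.

\begin{theorem}
\label{t.gaussian}
Let $p\ge3$, and let $k=k(N)\le N$ satisfy $k\to\infty$ and $k/N\to\alpha\in[0,1]$. Then $\sigma_k(G)$ converges in probability to the number $s_\alpha\in(0,2\sqrt{p-1}]$ defined by
\begin{equation*}
\frac{p}{2\pi(p-1)}\int_{s_\alpha}^{2\sqrt{p-1}}\sqrt{4(p-1)-t^2}\,\d t=\alpha.
\end{equation*}
\end{theorem}

Hence, for $p\ge4$ and $1\ll k\ll N$, Gaussian tensors asymptotically minimize $\sigma_k$ among the normalized tensors with bounded injective norm and vanishing $\kappa$.

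For models with a long but finite range of interaction, we obtain a sharp statement about the ground-state energy itself. Fix integers $L\ge w\ge1$. A configuration of the \emph{Kac model} consists of unit vectors $x_{c,i}\in\Sph^{N-1}$, with $1\le c\le p$ and $i\in\Z/L\Z$. Given tensors $T_e\in(\R^N)^{\otimes p}$ indexed by $e=(i_1,\ldots,i_p)\in(\Z/L\Z)^p$, its energy is
\begin{equation*}
H(x):=\sum_eT_e(x_{1,i_1},\ldots,x_{p,i_p}).
\end{equation*}
Let $b_e$ be $w^{-p}$ times the number of $l\in\Z/L\Z$ such that $i_1,\ldots,i_p\in\{l,\ldots,l+w-1\}$. Let $T^{(c)}$ be the $N\times N^{p-1}$ flattening of $T$ along its $c$-th index. A sequence of couplings $(T_e)$ is \emph{regular} if, as $N\to\infty$, we have $\kappa(T_e)\to0$ for every $e$, and
\begin{equation}
\label{e.isotropy}
\big\|N^{2-p}\,T_e^{(c)}(T_{e'}^{(c)})^{\mathsf T}-\one_{\{e=e'\}}b_eI\big\|_\op\to0
\end{equation}
for every $c$ and every $e,e'$ that agree outside of their $c$-th coordinate.

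\begin{theorem}
\label{t.kac}
Let $p\ge4$ and $\eps\in(0,1)$. If $w$ is large enough in terms of $p$ and $\eps$, and $L\ge w/\eps$, then every regular sequence of couplings satisfies
\begin{equation*}
\liminf_{N\to\infty}\frac1L\max H\ge(1-2\eps)\gamma_p.
\end{equation*}
If the entries of the $T_e$ are independent centered Gaussian variables of variance $b_e/N$, then, for every $L\ge w\ge1$, the couplings are almost surely regular, and $\frac1L\max H\to\gamma_p$ in probability.
\end{theorem}

Our last result makes no assumption on the flattenings, and is uniform in $N$ and $p$. Let $\mu_\R(N,p)$ and $\mu_\C(N,p)$ be the minima of $\|T\|^2$ over normalized real and complex tensors. In the complex case, $\|T\|$ is the maximum of the modulus of $T$ over complex unit vectors.

\begin{theorem}
\label{t.order}
There is a universal constant $C$ such that, for every $N,p\ge2$,
\begin{equation*}
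\frac{1+p(N-1)}{\mathrm eN}\le\mu_\C(N,p)\le Cp\log p
\qquad\text{and}\qquad
\mu_\R(N,p)\le C\min(p\log p,\,N\log N).
\end{equation*}
\end{theorem}

For $N=2$, the maximum of the geometric entanglement $-\log_2\|\psi\|^2$ over the unit vectors $\psi\in(\C^2)^{\otimes p}$ is therefore $p-\log_2p+O(\log\log p)$. Aubrun and Szarek asked whether this maximum is $p-O(1)$, see \cite[Section~8.5]{AS}, and the answer is thus negative. The bounds by $Cp\log p$ are the standard ones for random tensors \cite{AS,GFE}. The bound by $CN\log N$ shows that real Gaussian tensors are far from extremal when $p$ is much larger than $N$.

Two questions are left open. We do not prove that $\|T\|\ge\gamma_p-o(1)$ under the assumptions of Theorem~\ref{t.main}. We also do not treat $p=3$ in that theorem, nor remove the assumption on $\kappa$. The latter would have consequences for the Hurwitz problem. Indeed, let $A:\R^N\times\R^N\to\R^M$ be bilinear with $|A(x,y)|=|x||y|$. The tensor $\langle A(x_1,x_2),A(x_3,x_4)\rangle$ has injective norm $1$ and squared Frobenius norm at least $N^4/M$. An unconditional bound for $p=4$ would thus give $M\ge(12-o(1))N$, whereas the lower bounds known to us do not exceed $2N$; see \cite{HWY}.

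The minimum of $\|T\|/|T|$ is called the best rank-one approximation ratio \cite{Qi}. Equality in \eqref{e.trivial} characterizes the orthogonal tensors, which for $p\ge3$ exist only when $N\in\{1,2,4,8\}$ \cite{LNSU}. Upper bounds were derived from random tensors in \cite{KT,LNSU}, and tensors with entries $\pm1$ are studied in \cite{PR}. We are not aware of an earlier lower bound with the constant $2\sqrt{p-1}$, or with a constant that grows with $p$. Bounds of Alon--Boppana type for hypergraphs of bounded degree appear in \cite{FW,LM}; the test vectors there are localized. In spin glass theory, $2\sqrt{p-1}$ is the threshold energy \cite{ABC}. For Gaussian couplings, it is reached by efficient algorithms \cite{EMS,HS2,Subag}, and Lipschitz algorithms cannot exceed it \cite{HS1}. The uniform control of the Hessian behind Theorem~\ref{t.gaussian} is in the spirit of \cite{Subag}.

To prove Theorem~\ref{t.main}, we contract copies of $T$ along a tree, and feed Gaussian vectors into the leaves. The moments of the resulting random vectors are sums of diagrams. For random tensors, it is known that only the so-called melonic diagrams contribute \cite{Gurau}, and for random matrices, that trees index an asymptotically orthogonal family \cite{JP}; see \cite{DLS} for message passing with nearly deterministic matrices. Our main observation is that, for $p\ge4$, the disorder can be dispensed with. If a diagram is not melonic, then it pairs one copy of $T$ with an average of tensors of rank at most $N$ across one of the cuts in \eqref{e.kappa}. Once the trees are known to be orthogonal, we combine them as in the incremental algorithms of \cite{EMS,HS2}. A suitable covariance for the leaves removes the need for an isotropy assumption, much as average degrees suffice for graphs \cite{Hoory}. For Kac models \cite{FT}, we choose the coefficients using the threshold saturation phenomenon of coding theory \cite{KRU,YJNP}, which was brought to random constraint satisfaction in \cite{HMU}. The matching upper bound is the reduction of balanced models in \cite{CM}.

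\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{s.diagrams} determines which diagrams are negligible. Section~\ref{s.test} constructs the test vectors, and Section~\ref{s.main} deduces Theorem~\ref{t.main}. Sections~\ref{s.gaussian}, \ref{s.kac} and~\ref{s.order} contain the proofs of Theorems~\ref{t.gaussian}, \ref{t.kac} and~\ref{t.order} respectively.

\medskip

\noindent\textbf{Statement of AI use.} The proofs and the text were produced by an AI system (Claude).

\section{Diagrams and negligible contractions}
\label{s.diagrams}

This section sets up a framework common to Theorems~\ref{t.main} and~\ref{t.kac}. We then show that a diagram is negligible unless each of its vertices has a partner, in the sense of Lemma~\ref{l.partner}.

\subsection{Setting and notation}

We fix $p\ge4$ and a finite set of species $\sS=\sS_1\sqcup\cdots\sqcup\sS_p$. The species in $\sS_c$ have \emph{color} $c$. We set $\sE:=\sS_1\times\cdots\times\sS_p$, and write $s\in e$ when $s$ is a coordinate of $e\in\sE$. Along a sequence of dimensions $N\to\infty$, we are given tensors $T_e\in(\R^N)^{\otimes p}$ and positive semidefinite $N\times N$ matrices $(\Sigma_s)_{s\in\sS}$ of trace $1$. For $x\in(\R^N)^\sS$, we put
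\begin{equation*}
H(x):=\sum_{e\in\sE}T_e\big((x_s)_{s\in e}\big).
\end{equation*}
For $N\times N$ matrices $(C_d)_{d\ne c}$, let
\begin{equation*}
\Phi^c_{e,e'}\big((C_d)_{d\ne c}\big):=T_e^{(c)}\Big(\bigotimes_{d\ne c}C_d\Big)(T_{e'}^{(c)})^{\mathsf T}.
\end{equation*}
Writing $\|\cdot\|_1$ for the trace norm, we have
\begin{equation}
\label{e.Phi}
\big\|\Phi^c_{e,e'}\big((C_d)_{d\ne c}\big)\big\|_1\le\|T_e\|\,\|T_{e'}\|\prod_{d\ne c}\|C_d\|_1.
\end{equation}
This is clear for matrices of rank one, and follows in general by singular value decomposition. In Sections~\ref{s.diagrams} and~\ref{s.test}, we assume that there are constants $K\ge1$ and $a_{e,s}\ge0$, independent of $N$, such that the following conditions hold.
\begin{enumerate}
\item[(A1)] We have $\|T_e\|\le K$ and $N\tr\Sigma_s^2\le K$ for every $e$ and $s$.
\item[(A2)] We have $\kappa(T_e)\to0$ for every $e$.
\item[(A3)] If $e$ and $e'$ agree outside of their $c$-th coordinate and $s=e_c$, then
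\begin{equation*}
\big\|\Phi^c_{e,e'}\big((\Sigma_{e_d})_{d\ne c}\big)-\one_{\{e=e'\}}a_{e,s}\Sigma_s\big\|_1\to0.
\end{equation*}
\end{enumerate}

\subsection{Diagrams}

A \emph{diagram} $D$ is a finite connected multigraph without loops, with a distinguished spanning tree, whose edges are colored so that every vertex meets exactly one edge of each color $1,\ldots,p$. Each vertex carries one of the tensors $T_e$. The edges of the spanning tree carry the identity matrix, and each other edge carries one of the matrices $\Sigma_s$. The number $\val(D)$ is the full contraction of these objects, an edge of color $c$ being attached to the $c$-th index at both of its ends.

We use the following bound repeatedly. Take $n$ of the tensors $T_e$, join them along a tree by matrices of operator norm at most $1$, and place unit vectors on the remaining indices. Contracting one extremal vertex at a time shows that
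\begin{equation}
\label{e.tree}
\text{the resulting number has modulus at most $K^n$.}
\end{equation}

Let $u$ be a vertex of $D$. The $p$ edges at $u$ leave $p$ \emph{marks} on the graph $D-u$, one at the other endpoint of each edge. We say that $u$ \emph{splits} if some spanning tree of $D-u$ has an edge with at least two marks on each side.

\begin{lemma}[Negligible diagrams]
\label{l.split}
If some vertex of $D$ splits, then $\val(D)\to0$.
\end{lemma}

\begin{proof}
Let $n$ be the number of vertices, and let $\ell:=pn/2-n+1$ be the number of edges outside of the spanning tree. Fix $R\ge1$, and let $\Sigma'_s$ be obtained from $\Sigma_s$ by replacing the eigenvalues larger than $R/N$ with zero. By (A1), we have $\|\Sigma_s-\Sigma_s'\|_1\le K/R$. By singular value decomposition and \eqref{e.tree}, replacing every $\Sigma_s$ with $\Sigma'_s$ changes $\val(D)$ by at most $\ell K^{n+1}/R$.

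The new value is $(R/N)^\ell$ times a contraction along $D$ in which every edge carries a matrix of operator norm at most $1$. Let $u$ be a vertex that splits, and let $T_e$ be its tensor. This contraction is $\langle T_e,B\rangle$, where $B$ is the tensor of order $p$ obtained by contracting everything but $u$.

Take a spanning tree of $D-u$ as in the definition of splitting. The graph $D-u$ has $\ell-p+1$ edges outside of this tree, each carrying a matrix of trace norm at most $N$. Decomposing these matrices into terms of rank one, we obtain
\begin{equation*}
B=\sum_it_iB_i,\qquad\sum_i|t_i|\le N^{\ell-p+1},
\end{equation*}
where each $B_i$ is a contraction along the tree, with unit vectors on all the free indices except for the $p$ marks. By \eqref{e.tree} and \eqref{e.trivial}, we have $|B_i|\le K^{n-1}N^{(p-1)/2}$. Let $S$ be the set of colors of the marks on one side of the splitting edge. Then $2\le|S|\le p-2$, and summing over the index on this edge shows that $\rank_SB_i\le N$. Hence $|\langle T_e,B_i\rangle|\le\kappa(T_e)K^{n-1}N^{p-1}$. Altogether,
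\begin{equation*}
|\val(D)|\le\ell K^{n+1}/R+R^\ell K^{n-1}\kappa(T_e).
\end{equation*}
We let $N\to\infty$ and then $R\to\infty$.
\end{proof}

Cut each edge outside of the distinguished spanning tree into two halves, called \emph{leaves}. The diagram becomes a tree whose leaves are paired. Deleting a vertex $u$ from this tree produces $p$ pieces, which we call the \emph{branches} at $u$. A branch may consist of a single leaf.

\begin{lemma}[Partners]
\label{l.partner}
Suppose that $u$ does not split. Then there is a vertex $u'\ne u$, called a partner of $u$, with the following property. The branches at $u$ that do not contain $u'$ are in bijection with the branches at $u'$ that do not contain $u$, in such a way that the leaves of two corresponding branches are paired only among themselves.
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of $u'$.}
Let $A$ be a connected component of $D-u$. Each color is a perfect matching of $D$, so the number of edges of a given color between $A$ and $u$ has the parity of $|A|$. Thus $A$ receives all of the marks or none of them. Since $D$ is connected, so is $D-u$.

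Take a spanning tree of $D-u$. Each of its edges has at most one mark on one of its sides, and we orient it towards the other side. Let $u'$ be a vertex with no outgoing edge. Each subtree attached to $u'$ contains at most one mark. There are $p$ marks, and $u'$ has degree $p$ in $D$. Therefore, each edge of $D$ at $u'$ either goes to $u$, or is the edge that attaches to $u'$ a subtree containing exactly one mark.

\smallskip
\noindent\emph{Step 2: Strands.}
Suppose that an edge of $D$ joins two of these subtrees, $A_1$ and $A_2$. Add this edge to the spanning tree of $D-u$, and delete the edge between $u'$ and $A_2$. In the new spanning tree, the edge between $u'$ and $A_1$ separates two marks from the other $p-2\ge2$, which is excluded. So the subtrees are the connected components of $D-\{u,u'\}$, and each is joined to $u$ by one edge and to $u'$ by one edge. Together with the edges from $u$ to $u'$, they form $p$ strands between $u$ and $u'$.

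We return to the distinguished spanning tree of $D$. Its path from $u$ to $u'$ runs through one strand, and this strand contains the whole part of the tree that lies between $u$ and $u'$. A branch at $u$ that avoids $u'$ is connected, so it lies in the strand of its first edge, and similarly at $u'$. Each of the other $p-1$ strands is therefore the union of one branch at $u$ and one branch at $u'$. Since no edge joins two different strands, this gives the bijection.
\end{proof}

\section{Test vectors and one-sided bound}
\label{s.test}

We now attach a random vector to each rooted tree, and show that these vectors are asymptotically orthogonal. A linear combination of them yields the lower bound of Proposition~\ref{p.test}.

\subsection{Orthogonality of trees}

A \emph{tree of type $s\in\sS$} is either the leaf $\bullet_s$, or an expression $\tau=(e;(\tau_t)_{t\in e\setminus s})$, where $s\in e$ and each \emph{child} $\tau_t$ is a tree of type $t$. In the second case, we picture $\tau$ as a root vertex carrying $T_e$, with a free edge of the color of $s$, and with the children attached to its other edges. A leaf has no vertex and has height $0$. A tree with $n$ vertices has $(p-2)n+1$ leaves. Counting the half-edges of color $c$ gives
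\begin{equation}
\label{e.parity}
\#\{\text{leaves of color }c\}\equiv n+\one_{\{s\in\sS_c\}}\pmod2.
\end{equation}
We define weights $\omega_\tau$ and polynomial maps $Y_\tau:(\R^N)^\sS\to\R^N$ by $\omega_{\bullet_s}:=1$, $Y_{\bullet_s}(g):=g_s$, and
\begin{equation*}
\omega_\tau:=a_{e,s}\prod_{t\in e\setminus s}\omega_{\tau_t},\qquad Y_\tau(g):=T_e\big(\,\cdot\,,(Y_{\tau_t}(g))_{t\in e\setminus s}\big),
\end{equation*}
where the index left free is that of the color of $s$. Let $g=(g_s)_{s\in\sS}$ be independent centered Gaussian vectors with covariances $\Sigma_s$, and let $g'$ be an independent copy of $g$. The Wick-ordered version of $Y_\tau$ is the real polynomial map
\begin{equation*}
Z_\tau(g):=\E_{g'}Y_\tau(g+\mathrm ig').
\end{equation*}
Expanding by multilinearity and using \eqref{e.tree}, we find $C<\infty$, independent of $N$, such that
\begin{equation}
\label{e.growth}
|Z_\tau(g)|+\|\nabla Z_\tau(g)\|_\op\le C(1+|g|)^C.
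\end{equation}

\begin{lemma}[Orthogonality]
\label{l.orth}
If $\tau$ and $\tau'$ have the same type, then
\begin{equation}
\label{e.orth}
\E\langle Z_\tau,Z_{\tau'}\rangle\to\one_{\{\tau=\tau'\}}\omega_\tau.
\end{equation}
If $e\in\sE$ and $\tau_s$ has type $s$ for each $s\in e$, then
\begin{equation}
\label{e.join}
\E\,T_e\big((Z_{\tau_s})_{s\in e}\big)\to\sum_{s\in e}\one_{\{\tau_s=(e;(\tau_t)_{t\in e\setminus s})\}}\,\omega_{\tau_s}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Expansion into diagrams.}
Use an independent copy of $g'$ for each of the given trees. By Wick's formula, each expectation is a sum over the pairings of the leaves in which paired leaves have the same species and belong to different trees. The case of \eqref{e.orth} in which one tree is a leaf is immediate. In all the other cases, each term is the value of a diagram. For \eqref{e.orth}, its spanning tree is obtained by joining the two roots. For \eqref{e.join}, it is obtained by attaching the trees to a central vertex $o$ that carries $T_e$. By Lemma~\ref{l.split}, only the diagrams in which no vertex splits can contribute. We fix such a diagram in Steps~2 and~3.

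\smallskip
\noindent\emph{Step 2: Matched subtrees.}
By a subtree, we mean a leaf, or a vertex of one of the given trees together with all its descendants. No two leaves of a subtree are paired together. Two disjoint subtrees are \emph{matched} if the pairing is a bijection between their leaves. We claim that matched subtrees $\rho,\rho'$ have the same colored shape, and that each leaf of $\rho$ is paired with the leaf of $\rho'$ in the same position. We call this the mirror pairing.

The two subtrees have the same number $n$ of vertices, and by \eqref{e.parity} their types have the same color. We argue by induction on $n$, the case $n=0$ being clear. Let $u$ be the root of $\rho$, and let $u'$ be a partner of $u$. At least two children of $u$ do not contain $u'$. Their leaves are paired with leaves of $\rho'$, so the two corresponding branches at $u'$ both contain leaves of $\rho'$. As $\rho'$ is connected, it must contain $u'$. The branches in Lemma~\ref{l.partner} are then the children of $u$ and the children of $u'$, and corresponding children are matched. In particular, there are as many leaves below $u'$ as in $\rho$, hence as in $\rho'$. So $u'$ is the root of $\rho'$, and the induction hypothesis proves the claim.

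\smallskip
\noindent\emph{Step 3: The surviving pairings.}
For \eqref{e.orth}, the trees $\tau$ and $\tau'$ are matched, so the pairing is the mirror one. For \eqref{e.join}, a partner $o'$ of $o$ lies in some $\tau_s$. By Lemma~\ref{l.partner}, the trees $(\tau_t)_{t\ne s}$ are matched with the children of $o'$. Any leaf of $\tau_s$ that is not below $o'$ would have to be paired with another such leaf, which is forbidden. So $o'$ is the root of $\tau_s$, and the pairing is the mirror pairing between $\tau_s$ and the tree $\tau_s^*:=(e;(\tau_t)_{t\in e\setminus s})$. Since $\tau_s$ is then strictly larger than the other trees, at most one $s$ can occur.

\smallskip
\noindent\emph{Step 4: Value of a mirror pairing.}
For trees $\tau,\tau'$ of the same colored shape and of types $s,s'\in\sS_c$, we define a matrix $C_{\tau,\tau'}$ recursively. For leaves, it is $\one_{\{s=s'\}}\Sigma_s$. Otherwise, it is $\Phi^c_{e,e'}$ applied to the matrices of the pairs of children, where $e$ and $e'$ label the roots. By induction, using \eqref{e.Phi} and (A3),
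\begin{equation*}
\big\|C_{\tau,\tau'}-\one_{\{\tau=\tau'\}}\omega_\tau\Sigma_s\big\|_1\to0.
\end{equation*}
Indeed, if two corresponding children differ, then one argument of $\Phi^c_{e,e'}$ tends to zero; if none differ, then $e$ and $e'$ agree outside of their $c$-th coordinate. The mirror pairings of Step~3 have values $\tr C_{\tau,\tau'}$ and $\tr C_{\tau_s^*,\tau_s}$, and the lemma follows.
\end{proof}

\subsection{The lower bound}

For $q\in[0,1]^\sS$, let
\begin{equation*}
V_s(q):=\sum_{e\ni s}a_{e,s}\prod_{t\in e\setminus s}q_t.
\end{equation*}
A \emph{schedule} is a sequence $0=q^{-1}\le q^0\le\cdots\le q^m$ in $[0,1]^\sS$ such that, for $0\le j<m$, we have $q_s^{j+1}=q_s^j$ whenever $V_s(q^j)=V_s(q^{j-1})$. Its energy is
\begin{equation}
\label{e.energy}
\cE:=\sum_{s\in\sS}\sum_{j=0}^{m-1}\sqrt{\big(q_s^{j+1}-q_s^j\big)\big(V_s(q^j)-V_s(q^{j-1})\big)}.
\end{equation}

\begin{proposition}[Test vectors]
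\label{p.test}
Assume \textup{(A1)--(A3)}, fix a schedule, and let $k=k(N)\ge1$ satisfy $k/N\to0$. There are continuous maps $x_s:\Sph^{k-1}\to\R^N$, odd for $s\in\sS_1\cup\sS_2$ and even for the other species, such that, uniformly over $y\in\Sph^{k-1}$,
\begin{equation*}
|x_s(y)|^2\to q_s^m\quad\text{for every }s\in\sS,\qquad\text{and}\qquad H(x(y))\to\cE.
\end{equation*}
\end{proposition}

\begin{proof}
\emph{Step 1: Truncation.}
By (A1), the eigenvalues of $\Sigma_s$ above $(kN)^{-1/2}$ sum to at most $K\sqrt{k/N}$. We replace them with zero and normalize the trace to $1$. By \eqref{e.Phi}, the assumptions still hold for large $N$, with $2K$ in place of $K$. We may thus assume that
\begin{equation}
\label{e.nu}
k\nu\to0,\qquad\text{where }\nu:=\max_s\|\Sigma_s\|_\op.
\end{equation}

\smallskip
\noindent\emph{Step 2: The coefficients.}
Write $\Delta_{s,j}:=V_s(q^j)-V_s(q^{j-1})$, and choose $\theta_{s,j}\ge0$ such that $\theta_{s,j}^2\Delta_{s,j}=q_s^{j+1}-q_s^j$. Set $\beta_{\bullet_s}:=(q_s^0)^{1/2}$, and set $\beta_\tau:=\theta_{s,j}\prod_t\beta_{\tau_t}$ if $\tau$ has type $s$, height $j+1\le m$, and children $(\tau_t)$. By induction on $j$, with sums over trees of type $s$,
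\begin{equation*}
\sum_{\text{height}(\tau)\le j}\beta_\tau^2\omega_\tau=q_s^j
\qquad\text{and}\qquad
\sum_{\text{height}(\tau)=j+1}\omega_\tau\prod_t\beta_{\tau_t}^2=\Delta_{s,j}.
\end{equation*}
Indeed, the first identity at $j-1$ and $j$ gives the second at $j$, which gives the first at $j+1$. Let $P_s:=\sum\beta_\tau Z_\tau$, where the sum is over the trees of type $s$ and height at most $m$. Lemma~\ref{l.orth} yields
\begin{equation}
\label{e.means}
\E|P_s(g)|^2\to q_s^m\qquad\text{and}\qquad\E H(P(g))\to\sum_{s\in\sS}\sum_{j=0}^{m-1}\theta_{s,j}\Delta_{s,j}=\cE.
\end{equation}

\smallskip
\noindent\emph{Step 3: Concentration.}
Let $(\Gamma_s)$ be independent $N\times k$ standard Gaussian matrices, and fix $y_0\in\Sph^{k-1}$. Set $g_s(y):=\Sigma_s^{1/2}\Gamma_sy$ for $s\in\sS_1\cup\sS_2$, and $g_s(y):=\Sigma_s^{1/2}\Gamma_sy_0$ otherwise. For each $y$, the vector $g(y)$ has the law of $g$. We put $x_s(y):=P_s(g(y))$. By \eqref{e.parity}, a tree of type $s$ has an odd number of leaves with color in $\{1,2\}$ exactly when $s\in\sS_1\cup\sS_2$. Since the law of $g'$ is invariant under sign changes of the $g'_s$, the map $x_s$ has the required parity.

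Chevet's inequality gives $\E\|\Sigma_s^{1/2}\Gamma_s\|_\op\le1+\sqrt{k\nu}$. By \eqref{e.nu} and Gaussian concentration, all these norms are at most $2$ with probability tending to $1$. On this event, the map $y\mapsto g(y)$ is $R$-Lipschitz and takes values in the ball of radius $R:=2|\sS|^{1/2}$.

Let $F$ be one of the functions $|P_s|^2$ or $H\circ P$, and let $\widetilde F$ be its composition with the projection onto this ball. By \eqref{e.growth} and (A1), the Lipschitz constant of $\widetilde F$ is bounded uniformly in $N$, and $\E\widetilde F(g)-\E F(g)\to0$. For each $y$ and $\eta\in(0,1)$, Gaussian concentration gives
\begin{equation*}
\P\big(|\widetilde F(g(y))-\E\widetilde F(g)|>\eta\big)\le2\exp\big(-\eta^2/(C\nu)\big).
\end{equation*}
The sphere $\Sph^{k-1}$ has an $\eta$-net with at most $(3/\eta)^k$ points. By \eqref{e.nu} and a union bound, $\sup_y|F(g(y))-\E F(g)|$ tends to zero in probability. In view of \eqref{e.means}, suitable realizations of $(\Gamma_s)$ give the desired maps.
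\end{proof}

\section{Proof of the main result}
\label{s.main}

We apply Proposition~\ref{p.test} with one species of each color, so that there is a single tensor. The remaining task is to find covariances that satisfy (A1) and (A3).

\begin{lemma}[Choice of the covariances]
\label{l.cov}
Let $p\ge3$, and let $T$ be normalized with $\|T\|\le K$. There are positive semidefinite matrices $\Sigma_1,\ldots,\Sigma_p$ of trace $1$ and numbers $a_1,\ldots,a_p\in(0,K^2]$ such that
\begin{equation*}
\Phi^c\big((\Sigma_d)_{d\ne c}\big)=a_c\Sigma_c,\qquad N\tr\Sigma_c^2\le K^{4p/(p-2)},\qquad a_1\cdots a_p\ge1.
\end{equation*}
\end{lemma}

\begin{proof}
Let $(Q_c)$ maximize $\langle T,(Q_1\otimes\cdots\otimes Q_p)T\rangle$ among positive semidefinite matrices of Frobenius norm $1$, and let $\lambda$ be the maximum. Testing with $N^{-1/2}I$ gives $\lambda\ge N^{(p-2)/2}$. The function being maximized is the scalar product of $Q_c$ with the positive semidefinite matrix $\Phi^c((Q_d)_{d\ne c})$. This matrix must therefore equal $\lambda Q_c$.

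Let $t_c:=\tr Q_c\le\sqrt N$ and $\Sigma_c:=Q_c/t_c$. The first identity holds with $a_c:=\lambda t_c^2/(t_1\cdots t_p)$, and $a_c\le K^2$ by \eqref{e.Phi}. Moreover,
\begin{equation*}
K^{2p}\ge\prod_{c=1}^pa_c=\lambda^p\prod_{c=1}^pt_c^{2-p}\ge\prod_{c=1}^p\big(\sqrt N/t_c\big)^{p-2}.
\end{equation*}
Each factor on the right side is at least $1$, and $N\tr\Sigma_c^2=N/t_c^2$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Suppose that the statement fails. Then there is a sequence of normalized tensors with $\|T\|\le K$ and $\kappa(T)\to0$, and of integers $k\le\max(1,o(N))$, such that $\sigma_k(T)<2\sqrt{p-1}-\eps$. A flattening with $|S|=2$ has rank at most $N^2$, so $\kappa(T)^2\ge1/N$. Hence $N\to\infty$ and $k/N\to0$.

Take the matrices of Lemma~\ref{l.cov}, and pass to a subsequence along which the numbers $a_c$ converge. The limits, still denoted by $a_c$, have product at least $1$, and (A1)--(A3) hold after enlarging $K$. Consider the schedule $q_c^j:=(j+1)/(m+1)$. Since $V_c(q^j)=a_c((j+1)/(m+1))^{p-1}$, its energy converges as $m\to\infty$ to
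\begin{equation*}
\sum_{c=1}^p\sqrt{a_c}\int_0^1\sqrt{(p-1)t^{p-2}}\,\d t=\frac{2\sqrt{p-1}}p\sum_{c=1}^p\sqrt{a_c}\ge2\sqrt{p-1},
\end{equation*}
by the arithmetic-geometric mean inequality. Fix $m$ such that $\cE>2\sqrt{p-1}-\eps$. With the maps of Proposition~\ref{p.test}, the map $\phi:=(x_c/|x_c|)_{c\le p}$ is allowed in \eqref{e.sigma} for large $N$, and $T(\phi(y))\to\cE$ uniformly in $y$. This is a contradiction.
\end{proof}

\section{Gaussian tensors and the semicircle law}
\label{s.gaussian}

We first compare $\sigma_k(T)$ with the eigenvalues of the Hessian, for an arbitrary tensor $T$. For $x\in\cX$, let $M(x)$ be the Euclidean Hessian of $T$, restricted to the tangent space of $\cX$ at $x$. We denote its eigenvalues by $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$. By multilinearity, the Riemannian Hessian of $T$ on $\cX$ is $M(x)-T(x)I$.

\begin{lemma}[Interlacing]
\label{l.morse}
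For $2\le k\le N$, we have $\min_\cX\lambda_k\le\sigma_k(T)\le\max_\cX\lambda_{k-1}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. The involution $\iota$ acts freely, so we can choose an $\iota$-invariant Morse function $f$ on $\cX$ such that $f-T$ and its Hessian are everywhere smaller than $\eta$ in norm. For a regular value $E$, let $A:=\{f\ge E\}$. We apply Morse theory \cite{Milnor} to $-f$ on $\cX/\iota$. Each critical point contributes a cell whose dimension is the number of positive eigenvalues of the Hessian of $f$.

Let $b:=\max\lambda_{k-1}$, and take $E\in(b+2\eta,b+3\eta)$. On $A$, we have $T>b+\eta$, so the Hessian of $f$ has at most $k-2$ positive eigenvalues. Thus $A/\iota$ has the homotopy type of a complex of dimension at most $k-2$. An equivariant map $\Sph^{k-1}\to A$ would pull back the class in $H^1(A/\iota;\Z/2\Z)$ of the double cover to the generator of $H^1(\R\mathrm P^{k-1};\Z/2\Z)$. The $(k-1)$-th power of the former vanishes, and that of the latter does not. So there is no such map, and $\sigma_k(T)\le b+4\eta$.

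Now let $a:=\min\lambda_k$, and take $E\in(a-3\eta,a-2\eta)$. Outside of $A$, we have $T<a-\eta$, so the Hessian of $f$ has at least $k$ positive eigenvalues. Up to homotopy, $\cX/\iota$ is obtained from $A/\iota$ by attaching cells of dimension at least $k$. Since $k\le N$, there is an equivariant map $\Sph^{k-1}\to\cX$. By cellular approximation, the induced map on $\R\mathrm P^{k-1}$ can be deformed into $A/\iota$. Lifting this homotopy gives an equivariant map into $A$, so that $\sigma_k(T)\ge a-4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.gaussian}]
Take $T=G$, and fix $x\in\cX$. By rotation invariance, $M(x)$ is a symmetric matrix with $p\times p$ blocks of size $N-1$. Its diagonal blocks vanish, and its other entries are independent up to symmetry, with variance $1/N$. All its rows have the same total variance, which tends to $p-1$. Its spectral measure thus converges to the semicircle law of radius $2\sqrt{p-1}$ \cite{AZ}, and its norm converges to this radius \cite{BvH}.

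Let $j:=\lfloor\sqrt k\rfloor$. Let $\Lambda^+(x)$ and $\Lambda^-(x)$ be the averages of $\max(\lambda_i(x),0)$ over $k-j\le i<k$ and over $k\le i<k+j$ respectively. Both converge to $s_\alpha$ in probability, and $s_\alpha>0$ since $p\ge3$. By the Hoffman--Wielandt inequality, they are $j^{-1/2}$-Lipschitz functions of $M(x)$ for the Frobenius norm. Hence, for every $\eta\in(0,1)$ and large $N$,
\begin{equation*}
\P\big(|\Lambda^\pm(x)-s_\alpha|>2\eta\big)\le2\exp(-jN\eta^2/4).
\end{equation*}
With probability tending to $1$, we have $\|G\|\le\gamma_p+1$. On this event, the matrix $M(x)$, extended by zero to $\R^{pN}$, is a Lipschitz function of $x$ for the operator norm, with a constant that depends only on $p$. The same is then true of $\Lambda^\pm$. The set $\cX$ has an $\eta$-net with at most $(C/\eta)^{pN}$ points. Since $j\to\infty$, a union bound shows that $\sup_\cX|\Lambda^\pm-s_\alpha|\to0$ in probability. Finally, $\lambda_{k-1}\le\Lambda^+$, and $\lambda_k\ge\Lambda^-$ wherever $\Lambda^->0$. We conclude by Lemma~\ref{l.morse}.
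\end{proof}

\section{Kac models}
\label{s.kac}

The schedule of Section~\ref{s.main} raises all the species together. In a Kac model, one can do better by letting a front travel around $\Z/L\Z$. With $z$ as in \eqref{e.gamma}, we set
\begin{equation*}
r(v):=\frac{(1+z)v}{1+zv},\qquad\text{so that}\qquad r^{-1}(t)=\frac t{1+z-zt}.
\end{equation*}
The function $r$ is an increasing bijection of $[0,1]$, and $r'\le1+z$. The equation for $z$ gives
\begin{equation}
\label{e.r}
\int_0^1r^{-1}(t)\,\d t=\frac1p\qquad\text{and}\qquad\int_0^1\sqrt{r'(v)}\,\d v=\frac{\sqrt{1+z}\,\log(1+z)}z=\frac{\gamma_p}p.
\end{equation}
The difference $t^{p-1}-r^{-1}(t)$ has the sign of $t^{p-2}(1+z-zt)-1$. This last function is unimodal and vanishes at $t=1$, so it is nonnegative exactly on a final subinterval of $[0,1]$. Since the difference has integral zero, we deduce that
\begin{equation}
\label{e.maxwell}
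\int_a^1\big(t^{p-1}-r^{-1}(t)\big)\,\d t\ge0\qquad\text{for every }a\in[0,1].
\end{equation}
For $q$ indexed by $\Z$ or by $\Z/L\Z$, we write
\begin{equation}
\label{e.V}
\bar q_l:=\frac1w\sum_{i=l}^{l+w-1}q_i\qquad\text{and}\qquad V_i(q):=\frac1w\sum_{l=i-w+1}^i\bar q_l^{\,p-1}.
\end{equation}
Fix $\eta\in(0,1)$, and let $F(v):=\min(1,\eta+r(v))$ and $v_\eta:=r^{-1}(1-\eta)$. We call the sites $1-w,\ldots,0$ of $\Z/L\Z$ the \emph{seed}. Starting from $q^{-1}=0$, we define $q_i^{j+1}:=1$ on the seed, and $q_i^{j+1}:=F(V_i(q^j))$ elsewhere. This sequence is nondecreasing in $j$. The following lemma is an instance of threshold saturation, and its proof is a variant of the argument in \cite{YJNP}.

\begin{lemma}[Propagation of the front]
\label{l.front}
If $w$ is large enough in terms of $p$ and $\eta$, then, for every $L\ge w$ and every $i$, we have $q_i^j\to1$ as $j\to\infty$.
\end{lemma}

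\begin{proof}
Run the same recursion on $\Z$, with the seed $\{i\le0\}$. By monotonicity, the periodic sequence dominates this one at every $i>-w$, so it suffices to treat the recursion on $\Z$. Its iterates are nonincreasing in $i$, and they increase to a sequence $q$ such that $q_i=F(V_i(q))$ for $i\ge1$. Let $a:=\lim_{i\to\infty}q_i$, and suppose that $a<1$. Since $a=F(a^{p-1})$, we have $\eta\le a\le v_\eta^{1/(p-1)}$.

Exchanging the order of summation gives
\begin{equation*}
\sum_{i\in\Z}(q_{i-1}-q_i)V_i(q)=\sum_{l\in\Z}(\bar q_{l-1}-\bar q_l)\,\bar q_l^{\,p-1}.
\end{equation*}
The right side is a Riemann sum with mesh at most $1/w$, so it is at least $\int_a^1t^{p-1}\d t-1/w$. On the left side, only the sites with $q_i<1$ contribute, and there $V_i(q)=r^{-1}(q_i-\eta)$. The left side is therefore at most
\begin{equation*}
\int_a^1r^{-1}(t-\eta)\,\d t\le\int_a^1r^{-1}(t)\,\d t-\frac{\eta(1-a)}{1+z}.
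\end{equation*}
By \eqref{e.maxwell}, we get $\eta(1-v_\eta^{1/(p-1)})\le(1+z)/w$, which fails for large $w$. Hence $a=1$, and $q$ is identically $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.kac}]
\emph{Step 1: Regular couplings.}
We pass to a subsequence that realizes the lower limit, and we may assume that $\max H$ is bounded along it. Multiply the vectors $x_{c,i}$ by independent uniform signs. The term of $H$ that involves $T_e$ is the correlation of the resulting energy with a product of $p$ of these signs. Hence $\|T_e\|\le\max|H|=\max H$. By regularity, (A1)--(A3) hold with $\Sigma_s=I/N$ and $a_{e,s}=b_e$.

If $q_{c,i}=q_i$ for every color $c$, then the function $V_{c,i}$ of Section~\ref{s.test} is given by \eqref{e.V}. The iterates $q^0,\ldots,q^m$ above therefore form a schedule. The function $H$ is affine in each $x_{c,i}$, so its maximum over unit balls is its maximum over unit spheres. Proposition~\ref{p.test} with $k=1$ thus gives $\liminf\max H\ge\cE$.

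For $v\le v'$, the Cauchy--Schwarz inequality gives $(F(v')-F(v))(v'-v)\ge(\int_v^{v'}\sqrt{F'})^2$. So each species $(c,i)$ outside of the seed contributes at least $\int_0^{V_i(q^{m-1})}\sqrt{F'}$ to \eqref{e.energy}. Letting $m\to\infty$ and using Lemma~\ref{l.front}, we obtain
\begin{equation*}
\liminf_{N\to\infty}\max H\ge p(L-w)\int_0^{v_\eta}\sqrt{r'(v)}\,\d v.
\end{equation*}
By \eqref{e.r}, we can choose $\eta$ in terms of $p$ and $\eps$ so that this integral is at least $(1-\eps)\gamma_p/p$. Since $L-w\ge(1-\eps)L$, the lower bound follows.

\smallskip
\noindent\emph{Step 2: Gaussian couplings.}
The singular values of an $n\times n'$ standard Gaussian matrix with $n\le n'$ lie within $2\sqrt n$ of $\sqrt{n'}$, except with probability at most $2\exp(-n/2)$. Applied to the flattenings of $T_e$, this gives $\kappa(T_e)=O(N^{-1/2})$. Applied to the rows of $T_e^{(c)}$ and $T_{e'}^{(c)}$ taken together, it gives \eqref{e.isotropy}. Both hold almost surely, by the Borel--Cantelli lemma.

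In terms of the overlaps $q_{c,i}=\langle x_{c,i},x'_{c,i}\rangle$, the covariance of $\sqrt NH$ is
\begin{equation*}
\xi(q)=\sum_{l\in\Z/L\Z}\ \prod_{c=1}^p\Big(\frac1w\sum_{i=l}^{l+w-1}q_{c,i}\Big).
\end{equation*}
It equals $Lt^p$ when all the overlaps equal $t$. For nonnegative overlaps, the arithmetic-geometric mean and Jensen inequalities give $\xi(q)\le\frac1p\sum_{c,i}q_{c,i}^p$. The model is therefore balanced in the sense of \cite[Definition~7.1]{CM}. By \cite[Corollary~7.3]{CM}, its limit free energy is, at every temperature, that of the one-species spherical model with covariance function $Lt^p$ in dimension $pLN$.

Both Hamiltonians have Lipschitz constants bounded by a multiple of their supremum norm. Their ground-state energies are thus the zero-temperature limits of their free energies, uniformly in $N$. The ground-state energy per spin of the model with covariance function $t^p$ is $\gamma_p/\sqrt p$ \cite{ChenSen}. In our normalization, this gives $\E\max H\to\sqrt{pL}\cdot\sqrt L\,\gamma_p/\sqrt p=L\gamma_p$. Gaussian concentration completes the proof.
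\end{proof}

\section{Tensors of large order}
\label{s.order}

This section does not depend on the previous ones. The lower bound uses holomorphy in place of diagrams.

\begin{proof}[Proof of Theorem~\ref{t.order}]
\emph{Step 1: The lower bound.}
Let $T$ be a normalized complex tensor, and let $x_1,\ldots,x_p$ be complex unit vectors. Let $\ell_c$ be the restriction to $x_c^\perp$ of the linear form obtained by freezing all the arguments of $T$ but the $c$-th. Choose $v_c\perp x_c$ such that $\sum_c|v_c|^2=1$ and $\sum_c\ell_c(v_c)=(\sum_c|\ell_c|^2)^{1/2}$. The polynomial $f(\zeta):=T(x_1+\zeta v_1,\ldots,x_p+\zeta v_p)$ satisfies, for $|\zeta|=1$,
\begin{equation*}
|f(\zeta)|^2\le\|T\|^2\prod_{c=1}^p(1+|v_c|^2)\le\mathrm e\|T\|^2.
\end{equation*}
By Parseval's identity on the circle,
\begin{equation*}
|T(x)|^2+\sum_{c=1}^p|\ell_c|^2=|f(0)|^2+|f'(0)|^2\le\mathrm e\|T\|^2.
\end{equation*}
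If the $x_c$ are independent and uniform, then $\E|T(x)|^2=1/N$ and $\E|\ell_c|^2=1-1/N$. Averaging gives the lower bound.

\smallskip
\noindent\emph{Step 2: Gaussian tensors.}
The injective norm of a $j$-linear form on $\R^n$ is at most twice its largest modulus over a product of $\frac1{2j}$-nets. Such a product can be chosen with at most $(1+4j)^{jn}$ points. The maximum of the squares of $M\ge2$ centered Gaussian variables of variance at most $1$ has mean at most $C\log M$. A real or complex standard Gaussian tensor therefore satisfies $\E\|T\|^2\le CpN\log p$, while $\E|T|^2=N^p$. This gives the bounds by $Cp\log p$.

\smallskip
\noindent\emph{Step 3: A Clifford construction.}
Choose real symmetric $D\times D$ matrices $J(x)$, linear in $x\in\R^N$, such that $J(x)^2=|x|^2I$. With $\Gamma$ a $D\times D$ standard Gaussian matrix, set
\begin{equation*}
T_j(x_1,\ldots,x_j):=D^{-1/2}\tr\big(\Gamma J(x_1)\cdots J(x_j)\big),\qquad j\ge0.
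\end{equation*}
For unit vectors, the product of the matrices $J(x_i)$ is orthogonal, so this is a standard Gaussian variable. In particular, $\E|T_p|^2=N^p$. The homomorphism $\mathrm{Pin}(N)\to\mathrm O(N)$ has kernel $\{\pm1\}$, and every element of $\mathrm O(N)$ is a product of at most $N$ reflections. Hence every product $J(x_1)\cdots J(x_p)$ with unit vectors is, up to sign, a product of at most $N$ such factors. It follows that $\|T_p\|\le\max_{0\le j\le N}\|T_j\|$. Applying Step~2 to the union of the nets gives $\E\|T_p\|^2\le CN^2\log N$, and therefore $\mu_\R(N,p)\le CN\log N$.
\end{proof}

\end{document}
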